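# Sharp Rates of Approximation of Quasi-Variational Inequalities and Traffic Networks at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** Diem and Khanh showed that, under epi/hypo- or lopsided convergence, cluster points of approximate solutions of weak set-valued quasi-variational inequalities and of their duals solve the limit problems approximately. Under the same assumptions we prove a convergence rate. In dimension $n$, let $\eta_k$ be the epigraphical error of the gap functions and $\omega$ a rate function with $\int_0^1\omega(\delta)^{-n}d\delta<\infty$. For almost every tolerance $\varepsilon$, the $\varepsilon$-solutions in a bounded region lie within $o(\omega(\eta_k))$ of the limit $\varepsilon$-solution set. For lopsided convergence with uniformly bounded constraints, the same holds in the Hausdorff distance, with the two-sided error. The integral test is exact, and a refinement gives the largest possible Hausdorff dimension of the exceptional tolerances. For a $\mu$-strongly monotone, $\Lambda$-Lipschitz operator and a compact convex set translated by a $\gamma$-contraction, the primal rate is linear at every positive tolerance if $\gamma\le\mu/\Lambda$. For larger $\gamma$ and $n\ge2$, it can be as slow as in the general case. For traffic networks with arc capacities, bounded set-valued costs, and elastic demands, we obtain sharp rates in terms of the data for almost all pairs of demand and equilibrium tolerances.

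**Keywords** Set-valued quasi-variational inequalities · traffic networks · epi/hypo- and lopsided convergence · approximate solutions · convergence rates

**Mathematics Subject Classification** 49J40 · 49J53 · 90B20 · 90C31

## 1 Introduction

The data of an equilibrium model are rarely known exactly, and its solutions are computed only up to a tolerance. One therefore wants to know how far the $\varepsilon$-solutions of an approximating problem are from those of the true one. Traffic networks are a typical case. Wardrop's equilibrium principle [25] was expressed as a variational inequality by Smith [23], and demands depending on the flow lead to quasi-variational inequalities.

Variational convergence of bifunctions gives qualitative answers, see [11,15,22]. Diem and Khanh [12] treated a weak set-valued quasi-variational inequality together with its dual. Let $Z(\varepsilon)$ be the product of the two $\varepsilon$-solution sets. Their Theorem 4.1(i) states that epi/hypo- or lopsided convergence and $\varepsilon^k\to\varepsilon$ imply
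$$\mathrm{Ls}_kZ^k(\varepsilon^k)\subset Z(\varepsilon_1)\quad\text{for all }\varepsilon_1>\varepsilon. \tag{1}$$
This gives no speed, and it does not say that the points of $Z(\varepsilon)$ are approached. Lignola and Morgan [16] showed that such lower stability fails for exact solutions and studied it for regularized ones. For recent qualitative results, see [9].

The closest quantitative results are those of Royset and Wets [22] and Royset [21]. Without convexity, their estimates compare solution sets at two different tolerances, see [21, Propositions 2.2 and 2.3]. The estimates known to us at one and the same tolerance need structure: convexity or concavity [1,2], [21, Proposition 3.8], or regularity, which is generic for tame or sufficiently smooth data [7,14].

We show that a rate at the same tolerance exists without such structure, and we determine it.

- Theorem 4.1 keeps the assumptions of (1), replaces $\varepsilon_1$ by $\varepsilon$, and adds a rate at almost every $\varepsilon$. In dimension $n$, the rate $\delta^{1/n}\log^\theta(1/\delta)$ is admissible for every $\theta>1/n$. For lopsided convergence and uniformly bounded constraints, the estimate is two-sided.
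- Corollary 4.1 gives estimates directly in terms of bounded data, a direction proposed in [12, Sect. 6]. It includes strong problems with nonconvex constraints.
- Theorem 4.2 shows that our integral test for rates is necessary as well as sufficient.
- Theorem 4.3 finds, for strongly monotone Lipschitz operators and translated compact convex sets in dimension at least two, the exact threshold up to which the primal rate is linear at every positive tolerance.
- Theorem 5.1 treats traffic networks without a constraint qualification, for almost all pairs of tolerances. For arc-based data, the exponent is controlled by the numbers of arcs and origin-destination pairs, however many paths there are.

Several ingredients have classical sources. The qualitative behavior of level sets is studied in [5,10]. Counting exceptional values by coverings is in the spirit of Yomdin [27]. Our counterexample is of the type introduced by Whitney [26], and its analysis uses ideas from metric number theory [6,20]. Further credits are given where they are needed.

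Section 2 contains notation and quoted results. Section 3 introduces the problems and studies their dependence on the tolerance. Quasi-variational inequalities are approximated in Sect. 4 and traffic networks in Sect. 5. Section 6 contains concluding remarks.

## 2 Preliminaries

We identify $\mathbb R^m$ with its dual. The Euclidean norm is $|\cdot|$, the closed ball of radius $\rho$ about $0$ is $\mathbb B_\rho$, and $\mathrm{Ls}_k$ is the outer limit of sets. Put
$$\operatorname{exs}(P;Q):=\sup_{x\in P}\operatorname{dist}(x,Q),\qquad \operatorname{haus}(P,Q):=\max\{\operatorname{exs}(P;Q),\operatorname{exs}(Q;P)\},$$
with $\operatorname{exs}(\emptyset;Q)=0$ and $\operatorname{dist}(x,\emptyset)=\infty$. The $s$-dimensional Hausdorff measure on $\mathbb R$ is $\mathcal H^s$, so $\mathcal H^1$ is Lebesgue measure. We write $a_k=o(b_k)$ if, for each $\theta>0$, $a_k\le\theta b_k$ for large $k$. For $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, let $\operatorname{dom}g:=\{g<\infty\}$ and $\operatorname{lev}_\varepsilon g:=\{g\le\varepsilon\}$.

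**Definition 2.1** (epigraphical errors) For $\rho>0$, let $e_\rho(g',g)$ be the infimum of the $\delta>0$ such that, for every $x'\in\mathbb B_\rho$ with $g'(x')\le\rho$, there is $x$ with $|x-x'|\le\delta$ and $g(x)\le g'(x')+\delta$. Put $d_\rho(g',g):=\max\{e_\rho(g',g),e_\rho(g,g')\}$.

For nonnegative functions, $d_\rho$ is the usual truncated Hausdorff distance between the epigraphs [21, Proposition 4.1].

**Definition 2.2** (rates) A *rate* is a continuous nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. For an integer $n\ge1$ and $s\in(0,1]$, put
$$I_{n,s}(\omega):=\int_0^1\frac{\delta^{s-1}}{\omega(\delta)^n}\,d\delta .$$

**Definition 2.3** (variational convergence, see [11,12,22]) For $\mathcal D^k,\mathcal D:\mathbb R^m\rightrightarrows\mathbb R^m$, $\Psi^k:\operatorname{gph}\mathcal D^k\to\mathbb R$, and $\Psi:\operatorname{gph}\mathcal D\to\mathbb R$, consider two conditions.

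(a) Let $u^{k_j}\in\operatorname{dom}\mathcal D^{k_j}$ tend to $u$. If $u\in\operatorname{dom}\mathcal D$, every $v\in\mathcal D(u)$ is the limit of points $v^{k_j}\in\mathcal D^{k_j}(u^{k_j})$ with $\liminf_j\Psi^{k_j}(u^{k_j},v^{k_j})\ge\Psi(u,v)$. Otherwise, there are $v^{k_j}\in\mathcal D^{k_j}(u^{k_j})$ with $\Psi^{k_j}(u^{k_j},v^{k_j})\to+\infty$.

(b) Every $u\in\operatorname{dom}\mathcal D$ is the limit of points $u^k\in\operatorname{dom}\mathcal D^k$ with the following property. If $v^{k_j}\in\mathcal D^{k_j}(u^{k_j})$ tend to $v$, then $\limsup_j\Psi^{k_j}(u^{k_j},v^{k_j})$ is at most $\Psi(u,v)$ when $v\in\mathcal D(u)$, and is $-\infty$ otherwise.

The *transpose* of $\Psi$ is $(v,u)\mapsto-\Psi(u,v)$ on $\operatorname{gph}\mathcal D^{-1}$. *Mis-lop convergence* means (a) and (b). *Mai-lop convergence* is mis-lop convergence of the transposes. *Epi/hypo-convergence* (e/h-convergence) means that (a) holds both for the bifunctions and for their transposes.

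We use four published results.

**(F1)** (Hoffman [13]) For each matrix $M$ there is $\kappa$ such that $\operatorname{dist}(x,\{y\mid My\le z\})\le\kappa|(Mx-z)_+|$ for all $x$ and all $z$ for which this polyhedron is nonempty.

**(F2)** (Browder [8]) Let $C\subset\mathbb R^m$ be nonempty, compact, and convex, and let $\mathcal T:C\rightrightarrows\mathbb R^m$ be upper semicontinuous with nonempty compact convex values. Then there are $x\in C$ and $t\in\mathcal T(x)$ with $\langle t,y-x\rangle\ge0$ for all $y\in C$.

**(F3)** (mass transference principle [6]) Let $r_i\to0^+$ and $s\in(0,1]$. Suppose that almost every real number lies in infinitely many intervals $[x_i-r_i^s,x_i+r_i^s]$. Then the set $G$ of points lying in infinitely many intervals $[x_i-r_i,x_i+r_i]$ satisfies $\mathcal H^s(G\cap J)=\mathcal H^s(J)$ for every bounded open interval $J$.

**(F4)** (Sard's theorem in the form of Bates [4]) Let $n\ge2$. The critical values of a real $C^{n-1,1}$ function on an open subset of $\mathbb R^j$, $j\le n$, form a Lebesgue null set.

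## 3 Set-Valued Quasi-Variational Inequalities

### 3.1 Primal and Dual Problems

Let $\mathcal T,\mathcal K:\mathbb R^m\rightrightarrows\mathbb R^m$ have nonempty values, those of $\mathcal T$ being compact. As in [12], assume that $A:=\{x\mid x\in\mathcal K(x)\}$ is nonempty, restrict $\mathcal K$ to $A$, and put $B:=\mathcal K(A)\supset A$. Take $\mathcal D:=\mathcal K$ for the primal problems and $\mathcal D:=\mathcal K^{-1}$ for the dual ones. In both cases, $\operatorname{gph}\mathcal D\subset B\times B$.

**Definition 3.1** (approximate solutions [12]) Let $\varepsilon\ge0$. A point $u\in\operatorname{dom}\mathcal D$ is an *$\varepsilon$-solution* of the weak problem, (wQVI) or (DwQVI), if
$$\forall v\in\mathcal D(u),\ \exists t\in\mathcal T(u),\quad\langle t,u-v\rangle\le\varepsilon .$$
It is an *$\varepsilon$-solution* of the strong problem, (sQVI) or (DsQVI), if one $t$ serves for all $v$.

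For $u\in\operatorname{dom}\mathcal D$, the *weak* and *strong gap functions* are, respectively,
$$\max\Big\{0,\sup_{v\in\mathcal D(u)}\min_{t\in\mathcal T(u)}\langle t,u-v\rangle\Big\},\qquad \max\Big\{0,\min_{t\in\mathcal T(u)}\sup_{v\in\mathcal D(u)}\langle t,u-v\rangle\Big\}.$$
They equal $+\infty$ elsewhere. The minima are attained, so for each of the four problems the set $\varepsilon\text{-Sol}$ of $\varepsilon$-solutions is the level set $\operatorname{lev}_\varepsilon$ of its gap function.

The bifunctions of [12], defined on $\operatorname{gph}\mathcal K$, are
$$\Phi(x,y):=\max_{t\in\mathcal T(x)}\langle t,y-x\rangle,\qquad\hat\Phi(x,y):=\min_{t\in\mathcal T(y)}\langle t,y-x\rangle .$$
Put $\Psi(u,v):=\min_{t\in\mathcal T(u)}\langle t,u-v\rangle$ on $\operatorname{gph}\mathcal D$. Then $\Psi$ is $-\Phi$ in the primal case and the transpose of $-\hat\Phi$ in the dual case. Objects belonging to approximating problems carry a superscript $k$ or a prime.

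**Lemma 3.1** (from bifunctions to gap functions, cf. [22]) *Let $g^k,g$ be weak gap functions and $\rho>0$.*

(i) *If $\Psi^k,\Psi$ satisfy* (a)*, then $\liminf_jg^{k_j}(u^{k_j})\ge g(u)$ whenever $u^{k_j}\to u$, and $e_\rho(g^k,g)\to0$.*

(ii) *If they also satisfy* (b) *and the sets $B^k$ are uniformly bounded, then $d_\rho(g^k,g)\to0$.*

*Proof* (i) For the inequality, we may assume $u^{k_j}\in\operatorname{dom}\mathcal D^{k_j}$. By (a), the lower limit is $+\infty$ if $u\notin\operatorname{dom}\mathcal D$. Otherwise it is nonnegative and at least $\Psi(u,v)$ for every $v\in\mathcal D(u)$. This proves the inequality.

Suppose that $e_\rho(g^{k_j},g)>\delta>0$ for all $j$. Then there are $u^{k_j}\in\mathbb B_\rho$ with $0\le g^{k_j}(u^{k_j})\le\rho$ such that $g>g^{k_j}(u^{k_j})+\delta$ on $u^{k_j}+\mathbb B_\delta$. A convergent subsequence contradicts the inequality.

(ii) Take $u\in\operatorname{dom}g$ and $u^k$ as in (b). If $\limsup_kg^k(u^k)>g(u)$, there are $a>g(u)$ and $v^{k_j}\in\mathcal D^{k_j}(u^{k_j})$ with $\Psi^{k_j}(u^{k_j},v^{k_j})\ge a$. The $v^{k_j}$ have a convergent subsequence, which contradicts (b). Hence $\limsup_kg^k(u^k)\le g(u)$.

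Given $\delta>0$, choose a finite $\delta/2$-net $\{(u_i,g(u_i))\}_i$ in the bounded set $\{(u,g(u))\mid u\in\mathbb B_\rho,\ g(u)\le\rho\}$. For large $k$ and all $i$, we have $|u_i^k-u_i|\le\delta/2$ and $g^k(u_i^k)\le g(u_i)+\delta/2$. Thus $e_\rho(g,g^k)\le\delta$. □

**Lemma 3.2** (from data to gap functions) *Let $R\ge1$ and $B,B',\mathcal T(B)\subset\mathbb B_R$. Then $e_\rho(g',g)\le4R\delta$ for all $\rho$ in each of the following cases.*

(i) *$g',g$ are weak gap functions, and for every $u'\in\operatorname{dom}\mathcal D'$ there is $u\in\operatorname{dom}\mathcal D$ with*
$$\max\{|u-u'|,\ \operatorname{exs}(\mathcal T'(u');\operatorname{conv}\mathcal T(u)),\ \operatorname{exs}(\mathcal D(u);\mathcal D'(u'))\}<\delta.$$

(ii) *$g',g$ are strong gap functions, and for all $u'\in\operatorname{dom}\mathcal D'$ and $t'\in\mathcal T'(u')$ there are $u\in\operatorname{dom}\mathcal D$ and $t\in\mathcal T(u)$ with*
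$$\max\{|u-u'|,\ |t-t'|,\ \operatorname{exs}(\mathcal D(u);\operatorname{conv}\mathcal D'(u'))\}<\delta.$$

*Proof* If $t,u',v'\in\mathbb B_R$ and $|t-t'|,|u-u'|,|v-v'|<\delta$, then
$$\langle t,u-v\rangle-\langle t',u'-v'\rangle=\langle t,(u-u')-(v-v')\rangle+\langle t-t',u'-v'\rangle\le4R\delta. \tag{2}$$
In case (i), given $v\in\mathcal D(u)$, choose $v'\in\mathcal D'(u')$ within $\delta$ of $v$. Next choose $t'\in\mathcal T'(u')$ with $\langle t',u'-v'\rangle\le g'(u')$, and $t\in\operatorname{conv}\mathcal T(u)$ within $\delta$ of $t'$. A linear function has the same minimum on $\mathcal T(u)$ as on its convex hull. So (2) gives $g(u)\le g'(u')+4R\delta$.

In case (ii), take $t'$ attaining the minimum in $g'(u')$. Then $\langle t',u'-v'\rangle\le g'(u')$ for all $v'\in\operatorname{conv}\mathcal D'(u')$, and (2) gives the same inequality. □

### 3.2 Dependence on the Tolerance

In this subsection, $g,g':\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are arbitrary. Put
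$$\operatorname{osc}_\rho(\varepsilon,\eta):=\operatorname{exs}(\operatorname{lev}_{\varepsilon+\eta}g\cap\mathbb B_{\rho+1};\operatorname{lev}_{\varepsilon-\eta}g).$$

**Lemma 3.3** (reduction to the limit problem, cf. [21, Proposition 2.3]) *Let $\varepsilon,\varepsilon'\le\rho$.*

(i) *If $|\varepsilon'-\varepsilon|+e_\rho(g',g)<\eta\le1$, then $\operatorname{exs}(\operatorname{lev}_{\varepsilon'}g'\cap\mathbb B_\rho;\operatorname{lev}_\varepsilon g)\le\eta+\operatorname{osc}_\rho(\varepsilon,\eta)$.*

(ii) *If $\operatorname{dom}g,\operatorname{dom}g'\subset\mathbb B_\rho$ and $|\varepsilon'-\varepsilon|+d_\rho(g',g)<\eta$, then $\operatorname{haus}(\operatorname{lev}_{\varepsilon'}g',\operatorname{lev}_\varepsilon g)\le\eta+\operatorname{osc}_\rho(\varepsilon,\eta)$.*

*Proof* Put $\delta:=\eta-|\varepsilon'-\varepsilon|$. Each point of $\operatorname{lev}_{\varepsilon'}g'\cap\mathbb B_\rho$ is within $\delta$ of some $x$ with $g(x)\le\varepsilon'+\delta\le\varepsilon+\eta$. In both cases $x\in\mathbb B_{\rho+1}$, so $\operatorname{dist}(x,\operatorname{lev}_\varepsilon g)\le\operatorname{osc}_\rho(\varepsilon,\eta)$. This proves (i) and half of (ii).

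For the other half, the excess of $\operatorname{lev}_\varepsilon g$ over $\operatorname{lev}_{\varepsilon-\eta}g$ is at most $\operatorname{osc}_\rho(\varepsilon,\eta)$. Each point of the latter set is within $\delta$ of some $x'$ with $g'(x')\le\varepsilon-\eta+\delta\le\varepsilon'$. □

**Definition 3.2** (cells and order) A set $Q\subset\operatorname{dom}g$ is an *$r$-cell* if, for all $x,z\in Q$, there is $\tilde z$ with $|\tilde z-x|\le r$ and $g(\tilde z)\le g(z)$. The function $g$ has *order $n$* if, for every $\rho$, there is $C_\rho$ such that $\operatorname{dom}g\cap\mathbb B_\rho$ can be covered by at most $C_\rho(1+r^{-n})$ $r$-cells for each $r>0$.

Any subset of $\operatorname{dom}g$ of diameter at most $r$ is an $r$-cell. An $n$-dimensional ball of radius $R$ is covered by at most $(1+4R/r)^n$ sets of that diameter. Hence $g$ has order $n$ if its domain lies in an affine subspace of dimension $n$. Cells of large diameter will be used in Sect. 5.

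**Proposition 3.1** (exceptional tolerances)

(i) *Let finitely many $r$-cells cover $\operatorname{dom}g\cap\mathbb B_{\rho+1}$, and let $V$ be the set of the finite infima of $g$ over these cells. If $\operatorname{dist}(\varepsilon,V)>\eta$, then $\operatorname{osc}_\rho(\varepsilon,\eta)\le r$.*

(ii) *If $g$ has order $n$, there is a countable set $E_0$ such that $\operatorname{osc}_\rho(\varepsilon,\eta)\to0$ as $\eta\to0^+$, for all $\varepsilon\notin E_0$ and all $\rho$.*

(iii) *If moreover $\omega$ is a rate with $I_{n,s}(\omega)<\infty$, there is a set $E$ with $\mathcal H^s(E)=0$ such that, for all $\varepsilon\notin E$ and $\rho,M>0$,*
$$M\eta+\operatorname{osc}_\rho(\varepsilon,M\eta)=o(\omega(\eta))\quad\text{as }\eta\to0^+.$$

*Proof* (i) Let $x\in\operatorname{lev}_{\varepsilon+\eta}g\cap\mathbb B_{\rho+1}$ lie in the cell $Q$. Then $\inf_Qg\le\varepsilon+\eta$. Since $V$ misses $[\varepsilon-\eta,\varepsilon+\eta]$, some $z\in Q$ has $g(z)<\varepsilon-\eta$. The corresponding $\tilde z$ belongs to $\operatorname{lev}_{\varepsilon-\eta}g$ and is within $r$ of $x$.

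(ii) For each integer $p\ge1$, cover $\operatorname{dom}g\cap\mathbb B_p$ by finitely many $1/p$-cells. Let $E_0$ be the union of the resulting sets $V$, and apply (i).

(iii) For integers $p,i\ge1$, cover $\operatorname{dom}g\cap\mathbb B_p$ by at most $C_p(1+p^n\omega(2^{-i})^{-n})$ $r$-cells, where $r=\omega(2^{-i})/p$. Let $V_{p,i}$ be the set of the finite infima, and put
$$E:=\bigcup_p\bigcap_l\bigcup_{i\ge l}\{\varepsilon\mid\operatorname{dist}(\varepsilon,V_{p,i})\le p2^{1-i}\}. \tag{3}$$
Comparison with the integrals over $[2^{-i-1},2^{-i}]$ shows that $\sum_i2^{-is}\omega(2^{-i})^{-n}<\infty$. Thus, for fixed $p$, the $s$-th powers of the lengths of all the intervals in (3) have a finite sum. The tails of this sum tend to $0$, so $\mathcal H^s(E)=0$.

Let $\varepsilon\notin E$ and $p\ge\max\{\rho+1,M\}$. For large $i$ and $2^{-i}\le\eta<2^{1-i}$, we have $\operatorname{dist}(\varepsilon,V_{p,i})>M\eta$. By (i), $\operatorname{osc}_\rho(\varepsilon,M\eta)\le\omega(\eta)/p$, and $p$ is arbitrarily large. Finally,
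$$\frac{\eta^s}{s\,\omega(\eta)^n}\le\int_0^\eta\frac{\delta^{s-1}}{\omega(\delta)^n}\,d\delta\to0,$$
so $\eta\le\eta^{s/n}=o(\omega(\eta))$. □

## 4 Approximations of Set-Valued Quasi-Variational Inequalities

Put $Z(\varepsilon):=\varepsilon\text{-Sol(wQVI)}\times\varepsilon\text{-Sol(DwQVI)}$. In the next theorem, $g$ and $\hat g$ are the gap functions of these two problems.

**Theorem 4.1** (rates for couples of approximate solutions) *Let $B$ lie in an affine subspace of dimension $n\ge1$; one may always take $n=m$. Let $\omega$ be a rate and $s\in(0,1]$, with $I_{n,s}(\omega)<\infty$. There are a countable set $E_0$ and a set $E$ with $\mathcal H^s(E)=0$, both independent of the approximating problems, such that the following holds whenever $0\le\varepsilon^k\to\varepsilon<\rho$.*

(i) *Let $-\Phi^k$ e/h- or mis-lop converge to $-\Phi$, and let $-\hat\Phi^k$ e/h- or mai-lop converge to $-\hat\Phi$. Then $\mathrm{Ls}_kZ^k(\varepsilon^k)\subset Z(\varepsilon)$ and*
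$$\eta_k:=|\varepsilon^k-\varepsilon|+\max\{e_\rho(g^k,g),e_\rho(\hat g^k,\hat g)\}\to0 .$$
*If $\varepsilon\notin E$, then*
$$\operatorname{exs}\big(Z^k(\varepsilon^k)\cap(\mathbb B_\rho\times\mathbb B_\rho);Z(\varepsilon)\big)=o(\omega(\eta_k)).$$

(ii) *Let the two convergences be mis-lop and mai-lop, respectively, and let $B,B^k\subset\mathbb B_\rho$. Define $\bar\eta_k$ as $\eta_k$ with $d_\rho$ in place of $e_\rho$. Then $\bar\eta_k\to0$. If $\varepsilon\notin E_0$, then $\operatorname{haus}(Z^k(\varepsilon^k),Z(\varepsilon))\to0$. If $\varepsilon\notin E$, then*
$$\operatorname{haus}(Z^k(\varepsilon^k),Z(\varepsilon))=o(\omega(\bar\eta_k)).$$

*Proof* The domains of $g$ and $\hat g$ lie in $B$, so both functions have order $n$. Let $E_0$ and $E$ be the unions of the sets that Proposition 3.1 gives for these two functions.

(i) Condition (a) holds for $\Psi^k,\Psi$ in both the primal and the dual case. Lemma 3.1(i) yields the inclusion and $\eta_k\to0$.

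Let $\varepsilon\notin E$ and let $k$ be large. If $\eta_k>0$, Lemma 3.3(i) gives
$$\operatorname{exs}(\operatorname{lev}_{\varepsilon^k}g^k\cap\mathbb B_\rho;\operatorname{lev}_\varepsilon g)\le2\eta_k+\operatorname{osc}_\rho(\varepsilon,2\eta_k).$$
The right side is $o(\omega(\eta_k))$ by Proposition 3.1(iii). If $\eta_k=0$, the lemma applies with arbitrarily small $\eta$, and the excess is $0$. The same holds for $\hat g$. The excess between two products is at most the sum of the excesses between their factors, which proves the estimate.

(ii) Lemma 3.1(ii) gives $\bar\eta_k\to0$. Repeat the argument with Lemma 3.3(ii), using Proposition 3.1(ii) for $\varepsilon\notin E_0$ and Proposition 3.1(iii) for $\varepsilon\notin E$. □

*Remark 4.1* Neither additional assumption in (ii) can be removed. Let $m=1$.

(i) Take $\mathcal K^k=\mathcal K\equiv\mathbb R_+$, $\mathcal T^k\equiv\{-1/k\}$, and $\mathcal T\equiv\{0\}$. Both lopsided convergences hold. However, $Z^k(\varepsilon)=\emptyset$ and $Z(\varepsilon)=\mathbb R_+^2$ for all $\varepsilon\ge0$.

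(ii) Take $\mathcal K^k=\mathcal K\equiv[-1,1]$, $\mathcal T^k(x)=\{(-1)^{\lfloor kx\rfloor}\}$, and $\mathcal T\equiv[-1,1]$. Both e/h-convergences hold, because $\Psi^k\ge\Psi$ and both signs occur within $2/k$ of every point. However, $g^k(x)\ge1-|x|$ and $g=0$ on $[-1,1]$. So Hausdorff convergence fails for every $\varepsilon\in[0,1)$.

**Corollary 4.1** (estimates in terms of the data) *Consider any of the four problems, with $n,\omega,s$ as in Theorem 4.1. Assume that the corresponding hypotheses of Lemma 3.2 hold between the $k$-th problem and the limit problem, in both orders, with a fixed $R$ and $\delta=\delta_k$.*

(i) *For every $r>0$ and every $k$,*
$$\operatorname{haus}(\varepsilon\text{-Sol}^k,\varepsilon\text{-Sol})\le r+5R\delta_k$$
*for all $\varepsilon\ge0$ outside at most $(1+4R/r)^n$ intervals of length $10R\delta_k$. Their centers depend only on $r$ and the limit problem.*

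(ii) *If $\delta_k\to0$, this distance is $o(\omega(\delta_k))$ for $\mathcal H^s$-almost every $\varepsilon\ge0$.*

*Proof* The gap functions satisfy $d_\rho(g^k,g)\le4R\delta_k$ for all $\rho$. Apply Lemma 3.3(ii) with $\rho=\max\{R,\varepsilon\}$ and $\eta=5R\delta_k$, and then parts (i) and (iii) of Proposition 3.1. □

We turn to lower bounds.

**Definition 4.1** (slow convergence) Functions $\xi_k:J\to[0,\infty]$ on a bounded open interval $J$ are *$n$-slow* if the following two conditions hold.

(S1) $\liminf_kk^{1/n}\xi_k(\varepsilon)>0$ for every $\varepsilon\in J$.

(S2) For every rate $\omega$ and $s\in(0,1]$ with $I_{n,s}(\omega)=\infty$, there is a Borel set $G\subset J$ with $\mathcal H^s(G)=\mathcal H^s(J)$ such that $\limsup_k\xi_k(\varepsilon)/\omega(M/k)=\infty$ for all $\varepsilon\in G$ and $M>0$.

Thus $G$ has full Lebesgue measure if $s=1$, and infinite $\mathcal H^s$-measure if $s<1$. Slowness is preserved by enlarging the functions, by multiplying them by a positive constant, and by affine changes of $\varepsilon$.

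**Lemma 4.1** (a function with many local minimum values) *Let $n\ge1$. There is $\varphi:\mathbb R\to\mathbb R_+$, vanishing outside $[2,3]$ and of class $C^{n-1,\alpha}$ for all $\alpha\in(0,1)$, with the following properties. The function $f(x):=\sum_{i=1}^n3^{i-1}\varphi(x_i)$ takes values in $[0,1]$, and*
$$\xi_k(\varepsilon):=\sup\{r\mid\exists z:\ f(z)\le\varepsilon(1+1/k),\ \ z+\mathbb B_r\subset[2,3]^n\cap\{f>\varepsilon\}\},$$
*with $r\ge0$ and $\sup\emptyset=0$, is $n$-slow on $(0,1)$.*

*Proof* *Step 1: construction.* Put $q:=3^n$ and $\ell_j:=3^{-j}(j+2)/(2j+2)$. For words $\tau\in\{0,1,2\}^j$, we define closed intervals $J_\tau$ of length $\ell_j$, starting from $J_\emptyset=[2,3]$. Given a word $\tau$ of length $j-1$, cut $J_\tau$ into thirds. Label the middle third $0$ and the others $1$ and $2$, and let $J_{\tau i}$ be concentric with the third labeled $i$.

The margin on each side is $3^{-j}/(4j(j+1))$. Hence, for $|\tau|=j$, there is a smooth $\chi_\tau:\mathbb R\to[0,1]$ that equals $1$ on $J_\tau$, is supported in the interior of the corresponding third, and satisfies $|\chi_\tau^{(p)}|\le C(3^jj^2)^p$ for $p\le n$. Define
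$$\varphi:=\sum_{j\ge1}\varphi_j,\qquad\varphi_j:=q^{-j}\sum_{|\tau|=j}\tau_j\chi_\tau ,$$
where $\tau_j$ is the $j$-th letter of $\tau$. The supports within each $\varphi_j$ are disjoint. By interpolation between the derivatives of orders $n-1$ and $n$,
$$\|\varphi_j\|_{C^{n-1,\alpha}}\le C'q^{-j}(3^jj^2)^{n-1+\alpha}\le C'3^{-j(1-\alpha)}j^{2n}.$$
This is summable, which gives the smoothness. Also $0\le\varphi\le2/(q-1)$, so $0\le f\le1$.

For $|\tau|=j$, the sum $\varphi_1+\dots+\varphi_j$ equals $\sum_{l\le j}\tau_lq^{-l}$ on $J_\tau$. The later terms are nonnegative and vanish at the center of $J_\tau$. Hence, on a product $J_{\tau^1}\times\dots\times J_{\tau^n}$ of such intervals, $f$ attains its minimum at the center, with value
$$\sum_{l\le j}q^{-l}\sum_{i=1}^n3^{i-1}\tau^i_l .$$
The inner sums run through all digits in base $q$. Since $\ell_j/2>3^{-j}/4$, we obtain, for $\varepsilon\in(0,1)$,
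$$\xi_k(\varepsilon)\ge3^{-j}/4\quad\text{if some }a\in q^{-j}\mathbb Z\text{ satisfies }\varepsilon<a\le\varepsilon(1+1/k)\text{ and }a<1. \tag{4}$$
For large $k$, choose $j$ with $q^{-j}\le\varepsilon/k<q^{1-j}$. Then (4) gives $\xi_k(\varepsilon)\ge(\varepsilon/k)^{1/n}/12$, which proves (S1).

*Step 2: choice of scales.* Let $I_{n,s}(\omega)=\infty$ and $u_j:=\max\{\delta\in[0,1]\mid\omega(\delta)\le3^{-j}\}$. These numbers are positive, nonincreasing, and tend to $0$. The part of the integral over $(u_{j+1},u_j]$ is at most $q^{j+1}u_j^s/s$, so $\sum_jq^ju_j^s=\infty$. Consequently, $\sum_jq^j(u_{j+p}/p)^s=\infty$ for each fixed $p$. Taking integers $p_j\to\infty$ that are constant on sufficiently long blocks, we obtain numbers $\psi_j:=u_{j+p_j}/p_j\to0$ with
$$\sum_jq^j\psi_j^s=\infty,\qquad3^j\omega(M\psi_j)\to0\quad\text{for every }M>0. \tag{5}$$

*Step 3: a Borel–Cantelli argument.* This step is a special case of a theorem of Philipp [20]; we include the proof. Put
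$$\theta_j:=\min\{1,q^j(\psi_j/2)^s\},\qquad G_j:=\bigcup_{a\in q^{-j}\mathbb Z}(a-\theta_jq^{-j},a).$$
Then $\sum_j\theta_j=\infty$, and $G_j\cap[0,1]$ has measure $\theta_j$. For $i<j$, the set $G_i\cap[0,1]$ consists of $q^i$ intervals and $G_j$ has period $q^{-j}$. So $G_i\cap G_j\cap[0,1]$ has measure at most $\theta_i\theta_j+q^{i-j}\theta_j$.

It follows that the variance of $\sum_{j\le l}\mathbf 1_{G_j}$ on $[0,1]$ is at most twice its mean. The mean tends to infinity with $l$. By Chebyshev's inequality and periodicity, almost every real number lies in infinitely many $G_j$.

*Step 4: conclusion.* Consider the intervals $[a-\psi_j,a]$ with $a\in q^{-j}\mathbb Z\cap[-j,j]$ and $j\ge1$. If the radius of such an interval is raised to the power $s$, the new interval contains $(a-\theta_jq^{-j},a)$. Let $G$ be the set of the irrational points of $(0,1)$ lying in infinitely many of the original intervals. By (F3), $\mathcal H^s(G)=\mathcal H^s((0,1))$.

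Let $\varepsilon\in G$. For infinitely many $j$, there is $a\in q^{-j}\mathbb Z$ with $\varepsilon<a\le\varepsilon+\psi_j<1$. For large such $j$, put $k:=\lfloor\varepsilon/\psi_j\rfloor$. Then $a\le\varepsilon(1+1/k)$ and $1/k\le2\psi_j/\varepsilon$. By (4) and (5),
$$\frac{\xi_k(\varepsilon)}{\omega(M/k)}\ge\frac{3^{-j}}{4\,\omega(2M\psi_j/\varepsilon)}\to\infty .$$
This proves (S2). □

**Theorem 4.2** (exactness of the integral test) *Let $m=n\ge1$ and $\mathcal K^k=\mathcal K\equiv[0,3]^n$. There is a single-valued $\mathcal T$, of class $C^{n-1,\alpha}$ for all $\alpha<1$, with the following properties for $\mathcal T^k:=\frac k{k+1}\mathcal T$. The four problems coincide, all the convergences in Theorem 4.1 hold, $d_\rho(g^k,g)\le1/k$, and $\operatorname{exs}(\varepsilon\text{-Sol}^k;\varepsilon\text{-Sol})$ is $n$-slow on $(0,1)$.*

*Consequently, the rate estimates of Theorem 4.1 hold for all problems outside an $\mathcal H^s$-null set if and only if $I_{n,s}(\omega)<\infty$.*

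*Proof* Put $\mathcal T_i(x):=3^{i-1}\varphi(x_i)/x_i$, understood as $0$ for $x_i\notin[2,3]$. Since $\mathcal T$ is single-valued and $\mathcal K$ is constant, the four problems coincide. The bifunctions are continuous and converge uniformly on a fixed compact product, which implies all the convergences.

As $\mathcal T\ge0$, we have $g(x)=\langle\mathcal T(x),x\rangle=f(x)$ on $[0,3]^n$, and $g^k=\frac k{k+1}g$. Hence $d_\rho(g^k,g)\le1/k$ and $\varepsilon\text{-Sol}^k=\operatorname{lev}_{\varepsilon(1+1/k)}g$. The excess is therefore at least $\xi_k(\varepsilon)$, and Lemma 4.1 applies. □

*Remark 4.2* A rate equal to $\delta^{1/n}\log^\theta(1/\delta)$ near $0$ is valid at almost every tolerance for all problems exactly when $\theta>1/n$. For $s\in(0,1]$, the tolerances at which the rate $\delta^{s/n}$ fails always form a set of Hausdorff dimension at most $s$. In Theorem 4.2, this dimension equals $s$.

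The next result locates the transition from linear to slow convergence for translated constraint sets. The ratio $\mu/\Lambda$ is known from the uniqueness theory of Nesterov and Scrimali [19], and the change of variables below is used by Wachsmuth [24]. Inequality (7) is an implicit form of the gap-function descent known for differentiable monotone operators [17,18].

**Theorem 4.3** (the threshold for a linear rate) *Let $\mathcal K(x)=C+\zeta(x)$, where $C$ is nonempty, compact, and convex, and $\zeta:\mathbb R^m\to\mathbb R^m$ is $\gamma$-Lipschitz with $\gamma<1$. Let $g$ be the primal gap function.*

(i) *Assume that, on $A$, the map $\mathcal T$ is upper semicontinuous, is convex-valued, and satisfies*
$$\langle t-t',(x-\zeta(x))-(x'-\zeta(x'))\rangle\ge0\quad\text{for }t\in\mathcal T(x),\ t'\in\mathcal T(x'). \tag{6}$$
*This holds, in particular, if $\mathcal T$ is single-valued, $\mu$-strongly monotone, and $\Lambda$-Lipschitz, with $\gamma\le\mu/\Lambda$. Let $g'$ be the gap function of any approximating problem, with $\operatorname{dom}g,\operatorname{dom}g'\subset\mathbb B_\rho$ and $\varepsilon,\varepsilon'\le\rho$. If $|\varepsilon'-\varepsilon|+d_\rho(g',g)<\eta\le\varepsilon$, then*
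$$\operatorname{haus}(\operatorname{lev}_{\varepsilon'}g',\operatorname{lev}_\varepsilon g)\le\Big(1+\frac{2\operatorname{diam}C}{(1-\gamma)\varepsilon}\Big)\eta .$$

(ii) *Let $m=n\ge2$ and $0<\mu/\Lambda<\gamma<1$. There are $C$, a linear $\zeta$ of norm $\gamma$, and a single-valued $\mu$-strongly monotone $\Lambda$-Lipschitz $\mathcal T$ with the following property. For $\mathcal K^k=\mathcal K$ and $\mathcal T^k=\frac k{k+1}\mathcal T$, one has $d_\rho(g^k,g)=O(1/k)$, while $\operatorname{exs}(\operatorname{lev}_\varepsilon g^k;\operatorname{lev}_\varepsilon g)$ is $n$-slow on an interval of positive tolerances.*

*Proof* In both parts, the weak and strong primal gap functions agree by the minimax theorem. By the contraction principle, $x\mapsto u:=x-\zeta(x)$ is a homeomorphism of $\mathbb R^m$ whose inverse is $(1-\gamma)^{-1}$-Lipschitz. It maps $A$ onto $C$. With $\tilde{\mathcal T}(u):=\mathcal T(x)$,
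$$g(x)=\tilde g(u):=\min_{t\in\tilde{\mathcal T}(u)}\max_{y\in C}\langle t,u-y\rangle\quad\text{for }u\in C.$$

(i) In the particular case, the left side of (6) is at least $(\mu-\gamma\Lambda)|x-x'|^2\ge0$. In general, (6) says that $\tilde{\mathcal T}$ is monotone on $C$.

Let $u\in C$, let $t$ attain the minimum in $\tilde g(u)$, and let $\lambda\in(0,1]$. Apply (F2) on the set $(1-\lambda)u+\lambda C\subset C$. We obtain $y'\in C$, $u'=(1-\lambda)u+\lambda y'$, and $t'\in\tilde{\mathcal T}(u')$ such that $y'$ minimizes $\langle t',\cdot\rangle$ on $C$. Monotonicity gives $\langle t'-t,y'-u\rangle\ge0$. Therefore
$$\tilde g(u')\le\langle t',u'-y'\rangle=(1-\lambda)\langle t',u-y'\rangle\le(1-\lambda)\langle t,u-y'\rangle\le(1-\lambda)\tilde g(u). \tag{7}$$
Also $|u'-u|\le\lambda\operatorname{diam}C$. The choice $\lambda=2\eta/(\varepsilon+\eta)$ shows that
$$\operatorname{osc}_\rho(\varepsilon,\eta)\le\frac{2\eta\operatorname{diam}C}{(1-\gamma)\varepsilon}.$$
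Lemma 3.3(ii) completes the proof of (i).

(ii) Choose $\mu<\mu'<\Lambda'<\Lambda$ with $\mu'/\Lambda'<\gamma$. Let $U$ rotate a coordinate plane by the angle $\arccos(\mu'/\Lambda')$ and fix its orthogonal complement. Then $\Lambda'U$ is $\mu'$-strongly monotone and $\Lambda'$-Lipschitz. Put $\zeta:=\gamma U$ and $M:=\Lambda'U(I-\gamma U)^{-1}$.

Choose $x_0$ in that plane so that $e:=(I-\gamma U)x_0$ is a unit vector. Then $\langle Me,e\rangle=(\mu'-\gamma\Lambda')|x_0|^2<0$. Put $v:=-M^\top e$ and $a:=\langle v,e\rangle>0$. Fix $r_0>0$ with $r_0|v|<a$, and let $C:=\operatorname{conv}(\{-e\}\cup\mathbb B_{r_0})$. The point $-e$ minimizes $\langle t,\cdot\rangle$ on $C$ for all $t$ near $v$.

Take $f$ from Lemma 4.1 and a smooth compactly supported $\chi$ equal to $1$ on $[2,3]^n$. The function $F(w):=\chi(w)(f(w)-\langle Mw,w\rangle)$ has compact support, and it is $C^1$ because $n\ge2$. For small $r>0$, define
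$$\tilde{\mathcal T}(u):=v+Mu+\frac{r^2F(u/r)}{1+\langle e,u\rangle}\,e,\qquad\mathcal T(x):=\tilde{\mathcal T}(x-\gamma Ux).$$
The fraction, taken to be $0$ where $F(u/r)=0$, has Lipschitz constant $O(r)$. So $\mathcal T$ differs from $v+\Lambda'Ux$ by an $O(r)$-Lipschitz map. For small $r$, it is $\mu$-strongly monotone and $\Lambda$-Lipschitz.

Fix $r$ so small that, in addition, $r[2,3]^n\subset C$ and $-e$ minimizes $\langle\tilde{\mathcal T}(u),\cdot\rangle$ on $C$ for all $u$ in this cube. Since $\langle v,u\rangle+\langle Mu,e\rangle=0$, on the cube we have
$$\tilde g(u)=\langle\tilde{\mathcal T}(u),u+e\rangle=a+r^2f(u/r).$$
Moreover, $g^k=\frac k{k+1}g$ and $g$ is bounded on $A$, so $d_\rho(g^k,g)=O(1/k)$.

Let $\varepsilon=a+r^2\varepsilon_0$ with $\varepsilon_0\in(0,1)$. On the cube, $f(u/r)\le\varepsilon_0(1+1/k)$ implies $\tilde g(u)\le\varepsilon(1+1/k)$, and $f(u/r)>\varepsilon_0$ implies $\tilde g(u)>\varepsilon$. As $x\mapsto u$ is $2$-Lipschitz, $\operatorname{exs}(\operatorname{lev}_\varepsilon g^k;\operatorname{lev}_\varepsilon g)\ge r\xi_k(\varepsilon_0)/2$. This is $n$-slow on $(a,a+r^2)$. □

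## 5 Approximations of Traffic Networks with Set-Valued Costs and Elastic Demands

### 5.1 Traffic Networks

Consider a network with arc set $L$, set $W$ of origin-destination pairs, and $m$ paths, each containing an arc. Let $\Delta$ be the arc-path incidence matrix, and let $\sigma_w(F)$ be the total flow of $F$ on the paths of $w\in W$. For arc capacities $c>0$, put $X(c):=\{F\in\mathbb R^m_+\mid\Delta F\le c\}$.

The cost map $\mathcal T$ has nonempty compact values and is bounded on $X(c)$. The demands $d=(d_w)_{w\in W}$ and the demand tolerance $\beta$ are arbitrary functions on $X(c)$. For $b\in\mathbb R$, put
$$\mathcal K_b(H):=\{F\in X(c)\mid|\sigma_w(F)-d_w(H)|\le\beta(H)+b\text{ for all }w\in W\},$$
$$S(b,\varepsilon):=\{H\in X(c)\mid H\in\mathcal K_b(H),\ \exists t\in\mathcal T(H),\ \forall F\in\mathcal K_b(H),\ \langle t,H-F\rangle\le\varepsilon\}.$$
This is the model of [12] with demand tolerance $\beta+b$, and $S(b,\varepsilon)$ is the $\varepsilon$-solution set of its strong inequality. These solutions are related to Wardrop $\varepsilon$-equilibria in [12, Theorem 5.1]. By the minimax theorem, replacing $\mathcal T$ by $\operatorname{conv}\mathcal T$ gives the weak inequality.

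All of $\mathcal T,d,\beta,c$ may be perturbed. We measure the error by $\delta_k:=\operatorname{haus}(\Gamma^k,\Gamma)$, where
$$\Gamma:=\{(H,t,d(H),\beta(H),c)\mid H\in X(c),\ t\in\mathcal T(H)\}.$$
Nothing is assumed about convergence of the fixed-point sets of $\mathcal K^k_b$.

**Definition 5.1** (rank) The network has *rank at most $n$* if there is a linear surjection $\pi:\mathbb R^m\to\mathbb R^n$ with two properties. First, $\mathcal T,d,\beta$ depend on $H\in X(c)$ only through $\pi H$. Second, all the $\sigma_w$ and all the functions $\langle t,\cdot\rangle$ with $t\in\mathcal T(X(c))$ vanish on $\ker\pi$.

One may always take $n=m$. Suppose that path costs are sums of arc costs and that the data depend only on the arc flows and the totals $\sigma_w$. Then one may take $n=\operatorname{rank}(\Delta,\sigma)\le|L|+|W|$.

**Lemma 5.1** (solution sets as level sets) *For every sufficiently large $\Lambda$, depending only on the limit network, there are functions $h_u$, $u\in\mathbb R$, with domain $X(c)$, such that*
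$$S(b,u+2\Lambda b)=\operatorname{lev}_bh_u\quad\text{for all }b .$$
*For $H\in X(c)$, the value $h_u(H)$ is nonincreasing in $u$ and depends on $H$ only through $\pi H$. If $\delta_k<1$, the sets $S^k$ have the same representation by functions $h_u^k$ with domain $X(c^k)$, and $d_\rho(h^k_u,h_u)\le\Lambda\delta_k$ for all $\rho$.*

*Proof* Let $R$ bound $|t|$ and $|c|$ on the $1$-neighborhood of $\Gamma$. Consider all numerical tuples $z=(H,t,d,\beta,c)$ with $H\in X(c)$ and $|t|,|c|\le R$. Put
$$P(z,b):=\{F\in X(c)\mid\max_w|\sigma_w(F)-d_w|\le\beta+b\},\qquad b_0(z):=\max_w|\sigma_w(H)-d_w|-\beta .$$
Then $H\in P(z,b)$ exactly when $b\ge b_0(z)$. For such $b$, put $G(z,b):=\max_{F\in P(z,b)}\langle t,H-F\rangle$.

The polytopes $P(z,b)\subset[0,R]^m$ have a fixed constraint matrix, and their right-hand sides are linear in $(z,b)$. By (F1), the nonempty ones are Lipschitz in $(z,b)$ for the Hausdorff distance. Hence, for every large $\Lambda\ge1$,
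$$|b_0(z)-b_0(z')|\le\Lambda|z-z'|,\qquad|G(z,b)-G(z',b')|\le\Lambda(|z-z'|+|b-b'|).$$
In particular, $G(z,b)-2\Lambda b$ decreases continuously to $-\infty$ as $b$ increases from $b_0(z)$. So there is $\lambda_u(z)\in\mathbb R$ with
$$\{b\ge b_0(z)\mid G(z,b)\le u+2\Lambda b\}=[\lambda_u(z),\infty).$$
If $b=\lambda_u(z)$ and $b':=b+\Lambda|z-z'|$, then $b'\ge b_0(z')$ and
$$G(z',b')\le G(z,b)+2\Lambda^2|z-z'|\le u+2\Lambda b'.$$
Thus $\lambda_u$ is $\Lambda$-Lipschitz. Define
$$h_u(H):=\min_{t\in\mathcal T(H)}\lambda_u(H,t,d(H),\beta(H),c)\quad\text{for }H\in X(c),$$
and define $h^k_u$ in the same way. The representation and the monotonicity in $u$ follow from the definition of $\lambda_u$. The flow $H$ enters only through $\mathcal T(H)$, $d(H)$, $\beta(H)$, $\sigma_w(H)$, and $\langle t,H\rangle$, hence only through $\pi H$. Finally, matching a minimizing tuple in one of $\Gamma,\Gamma^k$ with an almost nearest tuple in the other gives $d_\rho(h_u^k,h_u)\le\Lambda\delta_k$. □

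### 5.2 Approximations of Traffic Networks

**Theorem 5.1** (rates for traffic networks) *In* (i) *and* (ii)*, let the limit network have rank at most $n$ and let $\delta_k\to0$. The exceptional sets there do not depend on the approximating networks.*

(i) *If $\omega$ is a rate with $I_{n,1}(\omega)<\infty$, then for almost every $(b,\varepsilon)\in\mathbb R\times\mathbb R_+$,*
$$\operatorname{haus}(S^k(b,\varepsilon),S(b,\varepsilon))=o(\omega(\delta_k)).$$

(ii) *Let $n\ge2$, let $\mathcal T$ be single-valued, and let $\mathcal T,d,\beta$ be $C^{n-1,1}$ functions of $\pi H$ on a neighborhood of $\pi X(c)$. Then this distance is $O(\delta_k)$ for almost every $(b,\varepsilon)$.*

(iii) *For every $n\ge1$, there is a network of $n$ parallel arcs, with constant costs, constant $\beta$, and a demand of class $C^{n-1,\alpha}$ for all $\alpha<1$, that has approximations with the following properties. One has $\delta_k\le\sqrt n/k$, and for each $b\in[0,1]$ the functions $\varepsilon\mapsto\operatorname{exs}(S^k(b,\varepsilon);S(b,\varepsilon))$ are $n$-slow on $(b,b+1)$.*

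Part (iii) shows that the integral test in (i) is exact, and that $C^{n-1,1}$ in (ii) cannot be replaced by $C^{n-1,\alpha}$ with $\alpha<1$.

*Proof* Write $X:=X(c)$ and $Y:=\pi X$. By (F1), there is $\kappa>0$ such that
$$\forall H\in X,\ \forall y\in Y,\ \exists\tilde H\in X,\quad\pi\tilde H=y\ \text{ and }\ |\tilde H-H|\le\kappa|y-\pi H|. \tag{8}$$

(i) Cover $Y$ by $O(1+r^{-n})$ sets of diameter at most $r/\kappa$. By (8) and Lemma 5.1, their preimages in $X$ are $r$-cells of every $h_u$. Thus all the $h_u$ have order $n$, with covers independent of $u$.

Let $E_u$ be the null set (3) for $h_u$, built from these covers. For each cell $Q$, the function $u\mapsto\inf_Qh_u$ is monotone. So $\{(u,b)\mid b\in E_u\}$ is Borel, and it is null by Fubini's theorem. Its image under $(u,b)\mapsto(b,u+2\Lambda b)$ is null as well.

Let $(b,\varepsilon)$ lie outside this image, and put $u:=\varepsilon-2\Lambda b$. Apply Lemma 3.3(ii) to $h_u^k,h_u$ at the level $b$, with large $\rho$ and $\eta=2\Lambda\delta_k$, or with $\eta\to0^+$ if $\delta_k=0$. Proposition 3.1(iii) gives the assertion.

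(ii) Fix $u$ and write $h_u(H)=h(\pi H)$. By (8) and the Lipschitz continuity of $\lambda_u$ and the data, $h$ is continuous on the polytope $Y$.

We first show that $h$ is a selection from finitely many $C^{n-1,1}$ functions $f_i$. Let $y=\pi H$, let $z\in\Gamma$ be the tuple of $H$, and let $b=h(y)$. Either $b=b_0(z)$ or $G(z,b)=u+2\Lambda b$. In the first case, $b$ is the value at $y$ of one of the functions $\pm(\sigma_w-d_w)-\beta$.

In the second case, the maximum in $G$ is attained at a vertex of $P(z,b)$. This vertex is determined by one of finitely many invertible submatrices of the constraint matrix, indexed by $j$, through a formula affine in $(d,\beta,b)$. Therefore $G(z,b)=a_j(y)+a_j'(y)b$, where $a_j,a_j'$ are $C^{n-1,1}$ functions independent of $u$ and $\Lambda$. Choose $\Lambda$ at the outset so that $|a'_j|\le\Lambda$ on $Y$ for all $j$. Then
$$b=\frac{a_j(y)-u}{2\Lambda-a'_j(y)},$$
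which proves the claim.

Next we use a Sard argument for selections, cf. [3,7]. For a face $Y'$ of $Y$, let $\nabla'$ denote the gradient along $Y'$. Call $b$ *critical* if, for some face $Y'$ and some $y$ in its relative interior,
$$0\in\operatorname{conv}\{\nabla'f_i(y)\mid f_i(y)=b\}.$$
By Carathéodory's theorem, $0$ then lies in the convex hull of an affinely independent subfamily, indexed by a set $I$.

For fixed $Y'$ and $I$, consider the relative interior points of $Y'$ at which the $f_i$, $i\in I$, agree and have affinely independent gradients $\nabla'f_i$. They form a $C^{n-1,1}$ manifold of dimension at most $n$. Its normal space within $Y'$ is spanned by the differences of these gradients. At the above point $y$, each $\nabla'f_i(y)$, $i\in I$, lies in that span. So $b$ is a critical value of the common restriction of the $f_i$ to the manifold. By (F4), the critical $b$ form a null set for each $u$. The set of critical pairs $(u,b)$ is a projection of a $\sigma$-compact set. It is therefore Borel, and null by Fubini's theorem.

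Let $b$ be noncritical and $h(y)=b$, with $y$ in the relative interior of the face $Y'$. Separation gives a unit vector $v$ parallel to $Y'$ such that $\langle\nabla f_i(y),v\rangle<0$ whenever $f_i(y)=b$. By continuity, $h$ selects only among these $f_i$ near $y$. Hence there is $\theta>0$ such that
$$y'+\tau v\in Y\quad\text{and}\quad h(y'+\tau v)\le h(y')-\theta\tau$$
for all $y'\in Y$ near $y$ and all small $\tau\ge0$.

Finitely many such neighborhoods cover the compact set $\{h=b\}$, and for small $\eta$ they also cover $\{|h-b|\le\eta\}$. With the least of the constants $\theta$, every point of $\{h\le b+\eta\}$ is then within $2\eta/\theta$ of $\{h\le b-\eta\}$. By (8), the function $h_u$ satisfies $\operatorname{osc}_\rho(b,\eta)\le2\kappa\eta/\theta$ for small $\eta$. Lemmas 3.3(ii) and 5.1 give the linear rate.

(iii) Take one origin-destination pair, capacities $3$, $\mathcal T\equiv\{(1,\dots,1)\}$, $\beta\equiv1$, and $d(H):=\sigma(H)+1-f(H)$, with $f$ from Lemma 4.1. Perturb only the costs, by $\mathcal T^k:=\frac k{k+1}\mathcal T$. Then $\delta_k\le\sqrt n/k$.

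Let $b\in[0,1]$ and $H\in[2,3]^n$. Then $H\in\mathcal K_b(H)$, and the minimum of $\sigma$ on $\mathcal K_b(H)$ is $\sigma(H)-f(H)-b\ge0$. So the gap at $H$ is $f(H)+b$ for the limit network and $\frac k{k+1}(f(H)+b)$ for the $k$-th one. It follows that $\operatorname{exs}(S^k(b,\varepsilon);S(b,\varepsilon))\ge\xi_k(\varepsilon-b)$ for $\varepsilon\in(b,b+1)$. □

*Remark 5.1* A prescribed value of $b$ can be exceptional for every $\varepsilon$. Take one arc with unit cost, $\beta^k=\beta\equiv1$, $d(H)=H+1$, and $d^k(H)=H+1+1/k$. Then $S(0,\varepsilon)=X(c)$, while $S^k(0,\varepsilon)=\emptyset$. For a prescribed $b$, the results of Sect. 4 apply under their own assumptions.

## 6 Concluding Remarks

The assumptions of [12, Theorem 4.1(i)] already imply a one-sided convergence rate at almost every tolerance. With lopsided convergence and uniformly bounded constraints, the rate is two-sided. One integral test determines both the admissible rates and the size of the exceptional sets. For strongly monotone Lipschitz operators and translated compact convex sets in dimension $n\ge2$, the worst primal exponent drops from $1$ to $1/n$ when $\gamma$ exceeds $\mu/\Lambda$.

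The general results give no rate at a prescribed tolerance, and in particular none for exact solutions. Theorem 4.3(i) covers every positive tolerance, but only under (6). It would be useful to find natural classes of elastic demands for which traffic networks have a linear rate at every positive tolerance.
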